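# Super-consistent estimation of well-specified compensatory quantile models and application to VaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compensatory model moves a quantile forecast in response to past violations, and its coefficients are chosen by minimizing pinball loss. The usual root-$n$ theory does not apply, because the forecast is discontinuous in the coefficients. This paper derives the asymptotic theory for first-order linear recursions with violation feedback. We assume correct specification, a positive feedback coefficient, and conditional densities that are bounded and stay away from zero near the quantile. In a stationary ergodic model whose regressors are non-collinear and have more than two moments, every coefficient is estimated at rate $n$. This remains true under a fixed, sufficiently small error in conditional coverage. In the unit-root compensatory model, the feedback coefficient, intercept and autoregressive coefficient are estimated at rates $n^{3/2}$, $n^2$ and $n^{5/2}$. Under a further stationarity and continuity condition on the errors, the limit is a vertex of a Poisson hyperplane tessellation and is not Gaussian. For i.i.d. errors with a regular density, two-point lower bounds match all these rates. The fitted model misclassifies only $O_P(1)$ violations, so the standard coverage backtests need no correction for estimation.

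## 1. Introduction

Many quantile forecasts, including forecasts of Value at Risk (VaR), are revised according to whether the last observation fell below them. Examples are the adaptive CAViaR model (Engle and Manganelli, 2004), score-driven models (Patton et al., 2019; Catania and Luati, 2023), online conformal methods (Gibbs and Candès, 2021; Angelopoulos et al., 2023), and the compensatory model of Tian and Yang (2021). Recent work studies the coverage, regret and bias of online quantile procedures; see Gui et al. (2026), Liang et al. (2026) and Li et al. (2026). Less is known about the estimation of their coefficients. Tian and Yang select the feedback coefficient by the pinball loss of Koenker and Bassett (1978), but do not analyse the selected value.

We study this estimator for the forecast $q_t^0+\theta_t$, where $q_t^0$ is a base forecast of the $\alpha$-quantile and
$$
\theta_{t+1}=\vartheta'Z_t+\phi\theta_t-\beta(h_t-\alpha).
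$$
Here $Z_t$ is a vector of regressors and $h_t$ indicates a violation of the forecast itself. The choice $\vartheta=0$, $\phi=1$ is the compensatory model with linear gain. Engle and Manganelli (2004) and Patton et al. (2019) prove root-$n$ normality for correctly specified models that are differentiable in their parameters. The indicator violates this condition, and the adaptive model of Engle and Manganelli uses a logistic function in its place.

We show that the conclusion changes when the indicator is kept. In the stationary case, a parameter error of size $\delta$ moves a typical forecast by about $\delta$, which costs about $n\delta^2$ in total loss. It also reverses about $n\delta$ violation indicators. Each reversal displaces the next forecast by $\beta$ and starts a short episode of poor forecasts. These episodes cost about $n\delta$, and they determine the estimator. Since every coefficient affects the indicators, every coefficient is super-consistent.

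The closest results concern threshold models. Chan (1993) obtained rate $n$ and a compound Poisson limit for the threshold of an autoregression. Hansen (2000) treated a vanishing threshold effect, and Yu and Fan (2021) treated a threshold boundary. Limits defined by linear programs with Poisson constraints appear in Knight (2001). In those threshold models the variables defining the regimes are observed, and the slopes converge at rate $\sqrt n$. Here the threshold is the forecast itself, which depends on all earlier classifications. To control this dependence we adapt two ideas from online learning: indexing predictors by their mistakes (Ben-David et al., 2009), and using a density bound to keep discontinuities apart (Balcan et al., 2018).

There are three main results. First, under the density and design conditions of Section 2.1, we obtain rate $n$ in the stationary case and rates $n^{3/2}$, $n^2$ and $n^{5/2}$ at the unit root. The minimization is global over a bounded parameter set, and no mixing or invertibility condition is assumed. Second, we find the limit law under an additional stationarity and continuity condition. Third, for i.i.d. errors with a regular density, we prove matching lower bounds and locate the departure from the root-$n$ rate at $\beta\approx n^{-1/4}$, up to logarithms. The results concern correctly specified models and, for the stationary rate, a fixed neighbourhood of them. They do not cover the nonlinear VaR and expected shortfall models of Patton et al. (2019).

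Section 2 states and proves the theorems. Section 3 applies them to VaR backtesting and inference, and Section 4 concludes.

## 2. Estimation of the Compensatory Model

### 2.1. Model and assumptions

Fix $\alpha\in(0,1)$. Let $X_t\in\mathbb R$ and $Z_t\in\mathbb R^{p-2}$ be adapted to a filtration $(\mathcal F_t)$. Let $q_t^0$ be $\mathcal F_{t-1}$-measurable, and put $Y_t=X_t-q_t^0$. For $\gamma=(\vartheta',\phi,\beta)'\in\mathbb R^p$, set $\theta_1(\gamma)=0$ and
$$
\theta_{t+1}(\gamma)=\vartheta'Z_t+\phi\theta_t(\gamma)-\beta[h_t(\gamma)-\alpha],
\qquad h_t(\gamma)=\mathbf 1\{Y_t\le\theta_t(\gamma)\}. \tag{2.1}
$$
When $\vartheta=0$ and $\phi=1$, the forecast $q_t^0+\theta_t(\gamma)$ is the adjusted quantile of Tian and Yang with gain $\kappa_\alpha(t)=\beta(t-1)$. Their experiments use the slightly different gain $\beta t$.

For a fixed $R$, define
$$
\rho(x)=x(\alpha-\mathbf 1\{x\le0\}),\qquad
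L_n(\gamma)=\sum_{t=1}^n\rho(Y_t-\theta_t(\gamma)),\qquad
\Gamma_n=\{\gamma:|\gamma|\le R,\ |\phi|\le1+1/n\}.
$$
The infimum of $L_n$ need not be attained. We let $\hat\gamma_n$ be any estimator in $\Gamma_n$ with $L_n(\hat\gamma_n)\le\inf_{\Gamma_n}L_n+1/n$.

**Assumption 1.** There are a parameter $\gamma_0$, with $|\gamma_0|<R$ and $\beta_0>0$, and a predictable sequence $\theta_t$ such that
$$
Y_t=\theta_t+\varepsilon_t,\qquad \theta_{t+1}=\gamma_0'W_t,\qquad
W_t=(Z_t',\theta_t,\alpha-h_t)',\qquad h_t=\mathbf 1\{\varepsilon_t\le0\}.
$$
Given $\mathcal F_{t-1}$, the error $\varepsilon_t$ has a density $f_t$. For positive constants $\bar f,\underline f,r_0$ and a constant $0\le\mu\le\min(\alpha,1-\alpha)/2$,
$$
f_t\le\bar f,\qquad f_t\ge\underline f\ \text{ on }[-r_0,r_0],\qquad
|P(\varepsilon_t\le0\mid\mathcal F_{t-1})-\alpha|\le\mu .
$$
One of the following two cases holds.

*Stationary case.* We have $0<\phi_0<1$. The process $(Z_t,\varepsilon_t)_{t\in\mathbb Z}$ is stationary and ergodic, and $\theta_t$ is the stationary solution of its recursion. Moreover, $\mathbb E|Z_0|^a<\infty$ for some $a>2$, and $\mathbb E[W_0W_0']$ is nonsingular.

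*Unit-root case.* We have $Z_t=1$, $\vartheta_0=0$, $\phi_0=1$ and $\theta_1=0$. In this case we put $a=3$.

Correct specification means $\mu=0$. The stationary case includes the symmetric absolute value CAViaR model with added feedback: take $q_t^0=0$, $Z_t=(1,|X_t|)'$, $\phi_0+|\vartheta_{0,2}|<1$, and i.i.d. errors that satisfy the density conditions and have a finite $a$th moment.

Let $D_{t+1}=\phi_0D_t+W_t$. We take the stationary solution in the stationary case, and $D_1=0$ in the unit-root case. Thus $D_t$ is the gradient of the forecast when past violations are held fixed. Put
$$
A_n=nI_p\quad\text{(stationary case)},\qquad
A_n=\operatorname{diag}(n^2,n^{5/2},n^{3/2})\quad\text{(unit-root case)},
$$
$$
V_t=nA_n^{-1}D_t,\qquad N_n=n^{-1/2}\sum_{t=1}^nV_t(h_t-\alpha).
$$

### 2.2. Rates of convergence

**Theorem 2.1.** *Let Assumption 1 hold. In the unit-root case let $\mu=0$. In the stationary case let $\mu\le\mu_0$, where $\mu_0>0$ depends only on $\alpha,\gamma_0,R,a,\bar f,\underline f,r_0$, an upper bound for $\mathbb E|Z_0|^a$, and a lower bound for the eigenvalues of $\mathbb E[W_0W_0']$. Then, for any sequence $1\le c_n\le\log n$,*
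$$
\sup\{|A_n(\gamma-\gamma_0)|:\gamma\in\Gamma_n,\ L_n(\gamma)\le L_n(\gamma_0)+c_n\}=O_P(c_n). \tag{2.2}
$$
*In particular, $A_n(\hat\gamma_n-\gamma_0)=O_P(1)$. Furthermore,*
$$
L_n(\gamma_0)-L_n(\hat\gamma_n)=O_P(1),\qquad
\sum_{t=1}^n|h_t(\hat\gamma_n)-h_t|=O_P(1),\qquad
\theta_{n+1}(\hat\gamma_n)-\theta_{n+1}=O_P(1/n). \tag{2.3}
$$

**Proof**: The letters $c,C$ denote positive constants that may change from line to line. Define
$$
m(x,d)=\mathbf 1\{x\le d\}-\mathbf 1\{x\le0\},\qquad \psi(d)=\min(d^2,|d|),
$$
$$
\ell(x,d)=\rho(x-d)-\rho(x)=d(\mathbf 1\{x\le0\}-\alpha)+(d-x)m(x,d).
$$
If $m(x,d)\ne0$, then $|x|\le|d|$, $|d-x|\le|d|$, and $m(x,d)$ has the sign of $d$. The function $\ell$ is 1-Lipschitz in $d$, and $\psi(d+d')\le4\psi(d)+4\psi(d')$. For $\mathcal F_{t-1}$-measurable $d$,
$$
\mathbb E[\ell(\varepsilon_t,d)\mid\mathcal F_{t-1}]
=\int_0^d[P(\varepsilon_t\le x\mid\mathcal F_{t-1})-\alpha]\,dx\ge c\psi(d)-\mu|d|. \tag{2.4}
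$$

Write $\Delta=\gamma-\gamma_0$, $\Delta_\phi=\phi-\phi_0$, $d_t=\theta_t(\gamma)-\theta_t$, and $m_t=m(\varepsilon_t,d_t)=h_t(\gamma)-h_t$. We call $t$ a *mismatch* if $m_t\ne0$. Subtracting the two recursions gives
$$
d_1=-\theta_1,\qquad d_{t+1}=\phi d_t+\Delta'W_t-\beta m_t. \tag{2.5}
$$

*Step 1: the regressors.* In the stationary case let $\tilde W_t=W_t$ and $\tilde\Delta=\Delta$. In the unit-root case, obtain $\tilde W_t$ by dividing the second coordinate of $W_t$ by $\sqrt n$, and $\tilde\Delta$ by multiplying that of $\Delta$ by $\sqrt n$. In both cases $\Delta'W_t=\tilde\Delta'\tilde W_t$ and $\max_{t\le n+1}\mathbb E|V_t|^2\le C$. Let $\mathcal D_n$ be the event that
$$
|\theta_1|\le\log n,\qquad \max_{t\le n+1}(|\tilde W_t|+|V_t|)\le n^{1/a},\qquad
\sum_{t\le n}(|\tilde W_t|^2+|V_t|^2)\le Cn, \tag{2.6}
$$
and that, for every unit vector $v$,
$$
\#\{t<n:|v'\tilde W_t|\ge c_0\}\ge c_0n,\qquad \sum_{t\le n}|v'V_t|\ge c_0n. \tag{2.7}
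$$
The first inequality in (2.7) holds whenever $n^{-1}\sum_{t<n}\min(|v'\tilde W_t|,1)\ge2c_0$.

In the stationary case $W_0$ and $D_0$ have finite $a$th moments, which gives (2.6) with probability tending to one. For $b\ge1$,
$$
\mathbb E(v'W_0)^2\le b^2\,\mathbb E\min(|v'W_0|,1)+b^{2-a}\,\mathbb E|W_0|^a .
$$
Taking $b$ large shows that $\mathbb E\min(|v'W_0|,1)\ge c$. Also $2\mathbb E|v'D_0|\ge\mathbb E|v'W_0|$. The ergodic theorem applies uniformly in $v$, since the summands are Lipschitz in $v$ with integrable constants. Hence $P(\mathcal D_n)\to1$, with constants depending only on the quantities listed in the theorem.

In the unit-root case the $h_t$ are i.i.d. Bernoulli variables. Let $B$ be a Brownian motion with variance parameter $\alpha(1-\alpha)$. By Donsker's theorem,
$$
V_{\lfloor ns\rfloor+1}\Rightarrow\mathcal V(s)=\Big(s,\ -\beta_0\int_0^sB(y)\,dy,\ -B(s)\Big)'. \tag{2.8}
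$$
The coordinates of $\mathcal V$ are almost surely linearly independent on every interval, because $B$ is nowhere differentiable. In the average of $\min(|v'\tilde W_t|,1)$ we may replace each term by its conditional mean, with error $o_P(1)$ uniformly in $v$. As a process in $v$, the average therefore converges in law to
$$
\int_0^1\mathbb E_h\min\big(|v_1-v_2\beta_0B(s)+v_3(\alpha-h)|,1\big)\,ds ,
$$
where $h$ is Bernoulli$(\alpha)$. This limit is continuous and positive on the unit sphere. Thus $\liminf P(\mathcal D_n)$ is as close to one as we wish for suitable $c_0$ and $C$.

From now on, a statement holds *with high probability* if the event that $\mathcal D_n$ occurs and the statement fails has probability $o(1)$.

*Step 2: the episode that follows a mismatch.* For $t\ge1$, let $e^t_{t+1}=-\beta_0$ if $\varepsilon_t>0$, and $e^t_{t+1}=\beta_0$ otherwise. Let $e^0_1=-\theta_1$. For $j>t\ge0$, set
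$$
e^t_{j+1}=\phi_0e^t_j-\beta_0m(\varepsilon_j,e^t_j). \tag{2.9}
$$
We call this sequence *episode $t$*. Since $m$ is zero or has the sign of $e^t_j$, the episode is bounded by any $b\ge\max(\beta_0,|e^t_{t+1}|)$. We claim that, for $t\ge1$ and some $\lambda<1$,
$$
\mathbb E\big[\,|e^t_{t+i}|+|m(\varepsilon_{t+i},e^t_{t+i})|\ \big|\ \mathcal F_t\big]\le C\lambda^i,\qquad i\ge1. \tag{2.10}
$$

In the unit-root case, the episode is constant until its first mismatch and is zero afterwards. At each date this mismatch has conditional probability at least $\underline f\min(r_0,\beta_0)$, which proves (2.10).

In the stationary case, let $\sigma$ be the waiting time to the next mismatch, measured from the start of the episode or from one of its mismatches. Its conditional hazard at step $i$ is at most
$$
\min\{\max(\alpha,1-\alpha)+\mu,\ \bar fb\phi_0^{\,i-1}\}.
$$
These bounds are summable and stay away from one. Hence, conditionally on the past, $P(\sigma=\infty)\ge\pi$ for a constant $\pi>0$. For $z>1$ close to one,
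$$
\mathbb E[z^\sigma;\sigma<\infty]\le1-\pi+\sum_{i\ge1}(z^i-1)\bar fb\phi_0^{\,i-1}\le1-\pi/2 .
$$
Summing over successive mismatches gives $\sum_iz^i\,\mathbb E[|m(\varepsilon_{t+i},e^t_{t+i})|\mid\mathcal F_t]\le2/\pi$. Together with (2.9), this proves (2.10).

The same argument applies to episode 0 on each event $\{|\theta_1|\le b\}$. Thus episode 0 has finitely many mismatches and $\sum_j|e_j^0|<\infty$, almost surely. In the unit-root case it vanishes identically.

Let $k=\lceil\log^2n\rceil$ and $\xi_t=\sum_{j=t+1}^{t+k}\ell(\varepsilon_j,e^t_j)$. Use (2.4), (2.10), the boundedness of the episode and Minkowski's inequality. For $t\ge1$ and small $\mu_0$, they give
$$
\mathbb E[\xi_t\mid\mathcal F_t]\ge c\psi(\beta_0)-C\mu\ge c,\qquad \mathbb E[\xi_t^2\mid\mathcal F_t]\le C,\qquad|\xi_t|\le k\beta_0. \tag{2.11}
$$

*Step 3: two inequalities that are uniform in $\gamma$.* Put
$$
Q=\sum_{t\le n}\psi(d_t),\qquad M=\sum_{t\le n}|m_t|,\qquad H=1+\max_{t\le n}|d_t|.
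$$
We show that, with high probability, for all $\gamma\in\Gamma_n$,
$$
\sum_{t\le n}\ell(\varepsilon_t,d_t)\ge cQ-\mu\sum_{t\le n}|d_t|-CH\log n, \tag{2.12}
$$
$$
M\ge c\sum_{t\le n}\min(|d_t|,1)-C\log n. \tag{2.13}
$$

Replace the indicators in (2.1) by any fixed binary sequence. On $\mathcal D_n$, for large $n$, the first $n$ forecasts are then $n^4$-Lipschitz in $\gamma\in\Gamma_n$, because $|\phi|^n\le3$. Take an $n^{-10}$-net of $\Gamma_n$ with $O(n^{10p})$ points. For a net point $g$ and a set $T\subset\{1,\dots,n\}$, define a predictable sequence $\theta_t^{g,T}$ by running (2.1) with parameter $g$ and reversing its indicator at the dates in $T$.

Given $\gamma$, choose a nearest net point $g$ and run the recursion with parameter $g$ and the indicators $h_t(\gamma)$. The resulting path is within $n^{-6}$ of $\theta_t(\gamma)$. It equals $\theta^{g,T}$, where $T$ is the set of dates at which its own indicator differs from $h_t(\gamma)$. At each such date, $|Y_t-\theta_t^{g,T}|\le n^{-6}$.

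Suppose that $|T|>2p$, and let $T'$ consist of the first $2p+1$ elements of $T$. Then $|Y_t-\theta^{g,T'}_t|\le n^{-6}$ for all $t\in T'$. The probability that this happens for some pair $(g,T')$ is at most
$$
O(n^{10p})\,n^{2p+1}(2\bar fn^{-6})^{2p+1}=O(n^{-5}).
$$
Hence, with high probability, every path $\theta(\gamma)$ is within $n^{-6}$ of one of at most $n^C$ fixed predictable paths, and the two have the same violations except at $2p$ dates or fewer.

Fix one of these paths and an integer $1\le H'\le n^3$. Let $\bar d_t$ be its error, clipped to $[-H',H']$. We have $|\ell(\varepsilon_t,\bar d_t)|\le|\bar d_t|$ and $\bar d_t^{\,2}\le H'\psi(\bar d_t)$. Hoeffding's lemma and (2.4), with $c$ as in (2.4) and $s=c/H'$, give
$$
\mathbb E\Big[\exp\Big\{-s\big[\ell(\varepsilon_t,\bar d_t)-\tfrac c2\psi(\bar d_t)+\mu|\bar d_t|\big]\Big\}\ \Big|\ \mathcal F_{t-1}\Big]\le1.
$$
The lower bound on the density gives
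$$
\mathbb E\big[\exp\{-|m(\varepsilon_t,\bar d_t)|\}\mid\mathcal F_{t-1}\big]\le\exp\{-c\min(|\bar d_t|,1)\}.
$$
Multiply each inequality over $t$, apply Markov's inequality, and take a union bound over the paths and $H'$. On $\mathcal D_n$ we have $H\le Cn^2$, so we may choose $H'=\lceil H\rceil$, for which no clipping occurs. Since $\ell$ and $\psi$ are Lipschitz, (2.12) and (2.13) follow.

*Step 4: squared errors control absolute errors.* Let $\eta=\min\{1,c_0/(12\bar f)\}$. By Azuma's inequality, with high probability at most $c_0n/4$ dates have $|\varepsilon_t|\le\eta$. A mismatch at any other date requires $|d_t|\ge\eta$. Thus $M\le c_0n/4+Q/\eta^2$.

Suppose that $Q\le c_1n$, with $c_1$ small. By (2.7), at least $c_0n/2$ dates $t<n$ have $m_t=0$ and $|\Delta'W_t|\ge c_0|\tilde\Delta|$. At these dates (2.5) gives
$$
\psi(\Delta'W_t)\le C\psi(d_t)+C\psi(d_{t+1}).
$$
Hence $n\psi(|\tilde\Delta|)\le CQ$, and $|\tilde\Delta|\le1$ if $c_1$ is small enough. By (2.6), it follows that $\sum_{t\le n}(\Delta'W_t)^2\le CQ$. Now solve (2.5) for $\beta m_t$, apply $\psi$ and sum over $t<n$. We obtain
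$$
n|\tilde\Delta|^2\le CQ,\qquad \beta^2(M-1)\le CQ\qquad\text{whenever }Q\le c_1n. \tag{2.14}
$$

Choose $c_2\le c_1$ so that $Q\le c_2n$ implies $\beta\ge\beta_0/2$. For such $Q$, (2.14) gives $M\le C(Q+1)$. For $Q>c_2n$ the same bound follows from $M\le n$. Since $|d|\le\psi(d)+\min(|d|,1)$, inequality (2.13) gives, for all $\gamma\in\Gamma_n$,
$$
M+\sum_{t\le n}|d_t|\le C(Q+\log n). \tag{2.15}
$$

*Step 5: the rates up to logarithms.* Suppose that $L_n(\gamma)\le L_n(\gamma_0)+\log n$. At $\gamma_0$ we have $d_t=e_t^0$, so with high probability $L_n(\gamma_0)\le\sum_{t\le n}\rho(\varepsilon_t)+\log n$. The left side of (2.12) is therefore at most $2\log n$. For small $\mu_0$, (2.12) and (2.15) give
$$
Q\le CH\log n .
$$

Let $J=\log n+n^{1/a}|\tilde\Delta|$. By (2.5) and (2.6), $|d_1|\le J$ and $|d_{t+1}|\le(1+1/n)|d_t|+J$. Hence $|d_t|\le3nJ$, and so $|d_{t+1}|\le|d_t|+4J$. If $H\ge20J$, then $|d_t|\ge H/2$ at $cH/J$ or more dates, and $Q\ge cH^2/J$. In either case,
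$$
H\le CJ\log n,\qquad Q\le CJ\log^2n .
$$
Since $|\tilde\Delta|\le2R\sqrt n$ and $a>2$, this shows that $Q=o(n)$. By (2.14),
$$
n|\tilde\Delta|^2\le C(\log n+n^{1/a}|\tilde\Delta|)\log^2n .
$$
It follows that $n^{1/a}|\tilde\Delta|\le1$ for large $n$, and therefore $Q\le C\log^3n$. Now (2.7), (2.5) and (2.15) give
$$
c_0^2\,n|\tilde\Delta|\le\sum_{t<n}|\Delta'W_t|\le3\sum_{t\le n}|d_t|+RM\le C\log^3n. \tag{2.16}
$$
In the stationary case this says that
$$
|A_n\Delta|\le C\log^3n. \tag{2.17}
$$

In the unit-root case, summing (2.5) gives
$$
d_t=\Delta'D_t+\Delta_\phi\sum_{s<t}d_s-\beta\sum_{s<t}m_s .
$$
By (2.16), $n|\Delta_\phi|\le1$. Therefore
$$
\sum_{t\le n}\operatorname{dist}(\Delta'D_t,\beta\mathbb Z)\le2\sum_{t\le n}|d_t|\le C\log^3n.
$$
The sequence $\Delta'D_t$ starts at zero, and its increments are at most $n^{1/a}|\tilde\Delta|\le n^{-1/2}$. Before its absolute value could exceed $\beta/2$, it would have to spend $c\sqrt n$ dates in $[\beta/4,\beta/2]$. The last display excludes this, since $\beta\ge\beta_0/2$. Thus $\sum_{t\le n}|\Delta'D_t|\le C\log^3n$, and (2.17) follows from the second inequality in (2.7).

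*Step 6: a local expansion.* Put $K=\log^4n$ and $\tau=n^{-3/4+1/(2a)}$. We write $\tilde O$ for bounds that hold up to a power of $\log n$. Then $\tilde O(n^{1/a-1})=o(\tau)$ and $\tau=o(n^{-1/2})$. We show that, with high probability, for all $|u|\le K$,
$$
\Big|L_n(\gamma_0+A_n^{-1}u)-L_n(\gamma_0)-\sum_{t=1}^n\chi_t(u)\xi_t-\frac{u'N_n}{\sqrt n}\Big|\le\tau, \tag{2.18}
$$
where $\chi_t(u)=|m(n\varepsilon_t,u'V_t+\eta_t(u))|$ for some numbers $|\eta_t(u)|\le\tau$.

Call $t\in\{1,\dots,n\}$ a *candidate* if $|n\varepsilon_t|\le K|V_t|+1$. Each date is a candidate with probability at most $CK/n$. The following hold with high probability.

(a) There are at most $K\log n$ candidates, none lies in $(n-k,n]$, and $|n\varepsilon_t|>\tau$ for all $t\le n$.

(b) If $t$ is zero or a candidate, then $|\varepsilon_j|>\tau$ and $|\varepsilon_j-e_j^t|>\tau$ throughout the window $t<j\le t+k$.

(c) For $0\le t\le n$, episode $t$ has no mismatch after date $t+k/2$.

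Indeed, (a) follows from Markov's inequality and union bounds. Statement (b) fails with probability at most $CKk\tau$, and (c) follows from Step 2. Candidates satisfy $|\varepsilon_t|\le\tau$, so by (b) the windows are disjoint and contain no candidate.

Fix $\Delta=A_n^{-1}u$, and let $g_j=\Delta'D_j=u'V_j/n=\tilde O(n^{1/a-1})$. Since $\Delta'W_j=g_{j+1}-\phi_0g_j$, the solution of (2.5) is
$$
d_j=g_j+\Delta_\phi\sum_{i<j}\phi^{j-1-i}g_i-\phi^{j-1}(\theta_1+g_1)-\beta\sum_{i<j}\phi^{j-1-i}m_i. \tag{2.19}
$$
The second term is $\tilde O(n^{1/a-2})$ in both cases. Call $t$ *active* if $t=0$, or if $t$ is a candidate with $m_t\ne0$. We prove two statements by induction on $j$.

(i) If $j$ lies in the window of an active date $t$, then $d_j=e_j^t+\tilde O(n^{1/a-1})$ and $m_j=m(\varepsilon_j,e_j^t)$.

(ii) Otherwise $d_j=g_j+\tilde O(n^{1/a-2})$, and $m_j=0$ unless $j$ is a candidate.

Assume the statements about $m_i$ for $i<j$. The last two terms of (2.19) then split into one contribution for each active date before $j$.

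Consider an active date whose window has ended. In the stationary case, (c) shows that each of its terms contains a factor at most $((1+\phi_0)/2)^{k/2}$, which is smaller than any power of $1/n$. In the unit-root case, date 0 contributes nothing. Any other such date contributes exactly two mismatches of opposite signs, with total $O(k|\Delta_\phi|)=\tilde O(n^{-5/2})$. By (a), all completed windows together contribute $O(n^{-2})$.

If $j$ lies in the window of an active date $t$, its contribution is the expression for $e_j^t$ with $(\phi,\beta)$ in place of $(\phi_0,\beta_0)$, together with $-\phi^{j-1}g_1$ when $t=0$. It therefore equals $e_j^t+\tilde O(n^{1/a-1})$. This proves both expansions of $d_j$, with constants independent of $j$ and $u$. The statement about $m_j$ follows from (b) in case (i), and from the definition of a candidate in case (ii). The expansion in (ii) also holds for $j=n+1$.

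Now sum the losses. An active window contributes $\xi_t+\tilde O(n^{1/a-1})$. Any other date contributes $d_j(h_j-\alpha)$, with an extra term of at most $|d_j|$ if it is a candidate. Thus
$$
\sum_{j\le n}\ell(\varepsilon_j,d_j)=\sum_{t\text{ active}}\xi_t+\frac{u'N_n}{\sqrt n}+\tilde O(n^{1/a-1}).
$$
At $u=0$ only date 0 is active, by (a) and (ii). Subtraction gives (2.18), with $\eta_t(u)=n(d_t-g_t)$ at candidates and $\eta_t(u)=0$ elsewhere.

*Step 7: removing the logarithms.* Fix a small $\delta\in(0,1)$. For $1\le r\le K$, cover the shell $r\le|u|\le2r$ by balls of radius $\delta r$ centred in the shell. Their number can be bounded in terms of $\delta$ and $p$. For a centre $v$, put
$$
G_t=\Big(|m(n\varepsilon_t,v'V_t)|\,\xi_t-\mathbf 1\{|n\varepsilon_t-v'V_t|\le\delta r(1+|V_t|)\}\,|\xi_t|\Big)\mathbf 1\{|V_t|\le n^{1/a}\},
$$
and let $\bar G_t=\mathbb E[G_t\mid\mathcal F_{t-1}]$. On $\mathcal D_n$, for large $n$, we have $\chi_t(u)\xi_t\ge G_t$ for all $u$ in the ball with $|u|\le K$. By (2.11), (2.6) and (2.7), for small $\delta$,
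$$
\sum_{t\le n}\bar G_t\ge\frac cn\sum_{t\le n}|v'V_t|-\frac{C\delta r}n\sum_{t\le n}(1+|V_t|)\ge cr .
$$

Let $I_t$ indicate that $|n\varepsilon_t|\le3r(1+|V_t|)$ and $|V_t|\le n^{1/a}$. Then
$$
|G_t|\le2I_t|\xi_t|,\qquad \mathbb EI_t\le Cr/n,\qquad \mathbb E[I_t\mid\mathcal F_{t-1}]\le C\tau .
$$
Hence $G_t-\bar G_t$ has variance at most $Cr/n$. These variables are uncorrelated at lags above $k$, since $G_t$ is $\mathcal F_{t+k}$-measurable. At lags from 1 to $k$, the bound $|G_t-\bar G_t|\le Ck(I_t+\mathbb E[I_t\mid\mathcal F_{t-1}])$ shows that the covariances are $O(k^2\tau r/n)$. The sum therefore has variance at most $Cr$.

Apply Chebyshev's inequality to each ball, with $r=r_1,2r_1,4r_1,\dots$. On $\mathcal D_n$, outside an event of probability $C/r_1+o(1)$,
$$
\sum_{t\le n}\chi_t(u)\xi_t\ge c|u|\qquad\text{for all }r_1\le|u|\le K .
$$
Centring $h_t$ at its conditional mean shows that $|N_n|/\sqrt n\le C\mu+o_P(1)$ on $\mathcal D_n$. For small $\mu_0$, (2.18) then shows that the loss difference is at least $c|u|/2-\tau$ in this range. Together with (2.17), this proves (2.2).

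Finally, for $|u|\le r$, every active date other than 0 satisfies $|n\varepsilon_t|\le r|V_t|+1$. The expected number of such dates is bounded. By (2.10) and (2.11), so are the expected number of mismatches in their episodes and the expected sum of their $|\xi_t|$. This proves the first two statements in (2.3). The third is (ii) at $j=n+1$. $\qquad\Box$

**Remark 2.1.** Inequality (2.15) is the source of the faster rate. In a smooth model, errors of size $n^{-1/2}$ have a bounded sum of squares, while their absolute values sum to order $\sqrt n$. Feedback excludes this, because errors of that size would produce about $\sqrt n$ mismatches. The same inequality absorbs the term $\mu\sum_t|d_t|$. This is why a small fixed error in conditional coverage causes no asymptotic bias in the stationary case.

### 2.3. Limit distribution

To identify the limit, we need the law of the errors that follow an observation very close to its forecast.

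**Assumption 2.** We have $\mu=0$, and $(Z_t,\varepsilon_t)_{t\in\mathbb Z}$ is stationary and ergodic. Let $p_j(x,y)$ be the conditional density of $(\varepsilon_0,(\varepsilon_1,\dots,\varepsilon_j))$ given $(Z_t,\varepsilon_t)_{t<0}$. For every $j\ge1$ it has a version such that, almost surely, $p_j(x,\cdot)$ has limits $p_j^\pm$ in $L^1(\mathbb R^j)$ as $x\to0\pm$.

The continuity condition holds if each error is independent of the past and the common density is continuous at zero. Under Assumption 2 we take $\mathcal F_t$ to be the natural filtration of $(Z_t,\varepsilon_t)$. This preserves the conditions on $(Y_t,Z_t)$ in Assumption 1.

Put $U_t=D_t$ in the stationary case and $U_t=1$ in the unit-root case. Define finite measures $\nu^\pm$ on sequences $(U,y_1,y_2,\dots)$ by the consistent marginals
$$
\nu^\pm\{U\in E,\ (y_1,\dots,y_j)\in F\}=\mathbb E\Big[\mathbf 1\{U_0\in E\}\int_Fp_j^\pm(y)\,dy\Big].
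$$
Under $\nu^\pm$, run (2.9) from $e_1=\mp\beta_0$ with errors $y_j$, and put $\xi=\sum_{j\ge1}\ell(y_j,e_j)$. Let $\bar\nu^\pm$ be the resulting measure of $(U,\xi)$. Let $\Pi=\{(s_i,x_i,U_i,\xi_i)\}$ be a Poisson process with $s_i\in[0,1]$, $x_i\in\mathbb R\setminus\{0\}$ and intensity
$$
ds\,dx\,\bar\nu^{\operatorname{sgn}x}(dU,d\xi).
$$

In the stationary case, set $v_i=U_i$, and let $N$ be centred normal with covariance $\alpha(1-\alpha)\mathbb E[D_0D_0']$, independent of $\Pi$. In the unit-root case, take $B$ independent of $\Pi$, and set $v_i=\mathcal V(s_i)$ and $N=\int_0^1\mathcal V\,dB$, with $\mathcal V$ as in (2.8). The hyperplanes $\{u:u'v_i=x_i\}$ divide $\mathbb R^p$ into open cells, and the function
$$
\mathcal L(u)=\sum_i\xi_i\,\mathbf 1\{u'v_i/x_i>1\}
$$
is constant on each cell.

**Theorem 2.2.** *Let Assumptions 1 and 2 hold. Almost surely, exactly one cell $\mathcal C^*$ has the smallest value of $\mathcal L$. Its closure is a bounded polytope, on which $u\mapsto u'N$ is minimized at a unique vertex $u^*$. We have*
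$$
A_n(\hat\gamma_n-\gamma_0)\Rightarrow u^*,
$$
*and $u^*$ is not Gaussian. If some coordinates of $\gamma$ are fixed at their true values, the same statements hold with those coordinates deleted from $v_i$ and $N$.*

**Proof**: *Step 1: the limit is well defined.* On finitely many coordinates, $\nu^\pm$ is the total variation limit, as $\delta\downarrow0$, of
$$
\delta^{-1}P\{0<\pm\varepsilon_0\le\delta,\ (U_0,\varepsilon_1,\varepsilon_2,\dots)\in\cdot\,\}.
$$
Hence, under the normalized measures $\nu^\pm$, the $y_j$ inherit the conditional density bounds and the conditional $\alpha$-quantile zero. The marginal of $U$ under $\nu^\pm$ lies between $\underline f$ and $\bar f$ times the law of $U_0$. Thus (2.10) applies, and given $U$ the mark $\xi$ has mean at least $c$ and second moment at most $C$.

For each $r$, only finitely many points satisfy $|x_i|\le r|v_i|+1$, so the hyperplanes are locally finite. Consider the Poisson counterparts of the sums $\sum_tG_t$ in Step 7 above, conditionally on $B$ in the unit-root case. By Campbell's formulas they have mean at least $cr$ and variance at most $Cr$. Chebyshev's inequality and the Borel–Cantelli lemma over dyadic $r$ give $\mathcal L(u)\to\infty$ as $|u|\to\infty$. A minimizing cell therefore exists and is bounded.

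Next, $\xi$ has no atoms. In the stationary case, suppose that the last mismatch of the episode is at $j$, with $j=0$ if there is none. Then $\xi$ is a function of $y_1,\dots,y_j$ plus
$$
e_{j+1}\sum_{i\ge0}\phi_0^{\,i}\big(\mathbf 1\{y_{j+1+i}\le0\}-\alpha\big),
\qquad\text{where }|e_{j+1}|\ge(1-\phi_0)\beta_0 .
$$
For fixed $j$, the series is independent of $y_1,\dots,y_j$. It has no atoms by the theorem of Lévy (1931): a convergent series of independent discrete variables is atomless if the product of their largest point masses is zero. In the unit-root case, if the mismatch occurs at $j$, then $\xi-|e_1-y_j|$ lies in a fixed countable set, while $y_j$ has a density. Summing over $j$ proves the claim in both cases.

The marks are independent given the $(s_i,x_i)$. Hence distinct finite sets of points have distinct sums of $\xi_i$, and $\mathcal C^*$ is unique. Since the $x_i$ have densities, hyperplanes that share a point almost surely have linearly independent normals.

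For uniqueness of $u^*$, it suffices that $w'N\ne0$ for every edge direction $w$. In the stationary case this holds because $N$ is nondegenerate and independent of $\Pi$. In the unit-root case, $w$ is determined by at most two vectors $\mathcal V(s_i)$. Fix their times, and condition on $B$ up to a later time $s<1$. Then $w'N$ is a constant plus $\int_s^1w'\mathcal V\,dB$. This is a Gaussian polynomial of degree at most two with positive variance. Diagonalization writes it as a sum of independent terms, one of which is atomless, so it has no atoms.

The vertex $u^*$ lies on a hyperplane. The expected number of hyperplanes meeting the ball of radius $r$ is at most $Cr$. By the Poisson void probability and Jensen's inequality, $P(|u^*|\ge r)\ge\exp(-Cr)$ for every $r$. Thus $u^*$ is not Gaussian.

*Step 2: convergence of the points.* We show that the point process $\{(t/n,n\varepsilon_t,U_t,\xi_t)\}_{t\le n}$ converges to $\Pi$, jointly with and independently of the Gaussian limit of the partial sums of $n^{-1/2}U_t(h_t-\alpha)$.

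First keep only the first $j$ terms of each mark, with $j$ fixed. Let $F(s,x,U,\xi)\in[0,1]$ be continuous and zero for $|x|>r$, and let $F_t$ be its value at the $t$th point. Let $b(s)$ be a vector-valued step function. Put
$$
\zeta_t=n^{-1/2}b(t/n)'U_t(h_t-\alpha),\qquad
\Psi_t=\prod_{l\le t}(1-F_l)\exp(\mathrm i\zeta_l),\qquad I_t=\mathbf 1\{|n\varepsilon_t|\le r\}.
$$
We have $\mathbb E[I_lI_t]=O(n^{-2})$ for $l<t$. Hölder's inequality gives $\mathbb E[I_l|\zeta_t|]=O(n^{-3/2+1/a})=o(1/n)$ for $l\le t$.

Deleting the last $j$ factors $1-F_l$ from $\Psi_{t-1}$ makes it $\mathcal F_{t-1}$-measurable, and changes it by at most $\sum_{l=t-j}^{t-1}I_l$. Also $|(1-F_t)\exp(\mathrm i\zeta_t)-1|\le I_t+|\zeta_t|$. Conditioning on $\mathcal F_{t-1}$ and expanding the exponential therefore gives, uniformly in $t$,
$$
\mathbb E[\Psi_t-\Psi_{t-1}]
=-\mathbb E\big[\Psi_{t-1}\,\mathbb E[F_t+\zeta_t^2/2\mid\mathcal F_{t-1}]\big]+o(1/n)
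=-\frac1n\mathbb E[\Psi_{t-1}\Lambda_t(t/n)]+o(1/n).
$$
Here $\Lambda_t(s)$ is the time shift of
$$
\Lambda_0(s)=\iint F(s,x,U_0,\xi)\,p_j^{\operatorname{sgn}x}(y)\,dy\,dx+\tfrac12\alpha(1-\alpha)(b(s)'U_0)^2,
$$
in which $\xi$ is the truncated mark determined by $\operatorname{sgn}x$ and $y$. The second equality uses Assumption 2 and bounded convergence.

Split the dates into blocks of fixed length. Since $|\Psi_t|\le1$ and $\max_t\mathbb E|\Psi_t-\Psi_{t-1}|\to0$, we may hold $\Psi_{t-1}$ and $t/n$ constant within each block, with total error $o(1)$. Letting the block length grow, the $L^1$ ergodic theorem replaces $\Lambda_t(s)$ by $\mathbb E\Lambda_0(s)$. Thus, uniformly in $s$,
$$
\mathbb E\Psi_{\lfloor ns\rfloor}=1-\int_0^s\mathbb E\Psi_{\lfloor nz\rfloor}\,\mathbb E\Lambda_0(z)\,dz+o(1).
$$
By Gronwall's inequality, $\mathbb E\Psi_n\to\exp\{-\int_0^1\mathbb E\Lambda_0(s)\,ds\}$. This is the product of the required Poisson generating functional and Gaussian characteristic function.

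By (2.10), truncation changes the marks of the points with $|n\varepsilon_t|\le r$ by an expected total of $O(\lambda^j)$, and the same holds for $\Pi$. We may therefore let $j\to\infty$.

In the unit-root case, Donsker's theorem gives tightness of the process of partial sums $S_t=\sum_{l\le t}(h_l-\alpha)$, scaled by $\sqrt n$. Hence (2.8) holds jointly with the convergence of the points. So does $N_n\Rightarrow N$, by summation by parts in the first two coordinates and the identity
$$
2\sum_{t\le n}S_{t-1}(h_t-\alpha)=S_n^2-\sum_{t\le n}(h_t-\alpha)^2
$$
in the third.

Finally, $\mathbb E|V_t|^2\le C$ shows that, for fixed $r$, the expected number of dates with $r'<|n\varepsilon_t|\le r|V_t|+1$ is $O(1/r')$. Consequently $\Pi_n=\{(n\varepsilon_t,V_t,\xi_t)\}_{t\le n}$ converges to $\{(x_i,v_i,\xi_i)\}$, jointly with $N_n$, as a finite configuration on each set $\{|x|\le r|v|+1\}$.

*Step 3: convergence of the estimator.* By Theorem 2.1, $\hat u_n=A_n(\hat\gamma_n-\gamma_0)$ is tight. By (2.18), with probability tending to one there are numbers $|\eta_t|\le\tau$ such that $\hat\chi_t=|m(n\varepsilon_t,\hat u_n'V_t+\eta_t)|$ satisfies
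$$
\sum_t\hat\chi_t\xi_t+\frac{\hat u_n'N_n}{\sqrt n}\le\sum_t|m(n\varepsilon_t,u'V_t)|\,\xi_t+\frac{u'N_n}{\sqrt n}+2\tau+\frac1n \tag{2.20}
$$
for every $|u|\le K$ with $\min_t|u'V_t-n\varepsilon_t|>\tau$. This is a property of $(\hat u_n,\Pi_n,N_n)$. By Skorokhod's representation, along a further subsequence of any given subsequence, we may assume that this triple converges almost surely and that the property holds eventually. Let $u_\infty$ be the limit of $\hat u_n$, and fix an outcome.

Only finitely many points can have $\hat\chi_t=1$, so the pattern $\hat\chi$ is constant along a further subsequence. For each hyperplane that avoids $u_\infty$, the pattern records the side on which $u_\infty$ lies. The hyperplanes through $u_\infty$ have independent normals, so every choice of their sides occurs near $u_\infty$. Thus $\hat\chi$ is the pattern of a cell $\mathcal C$ whose closure contains $u_\infty$.

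Apply (2.20) to a fixed $u\in\mathcal C^*$. In the limit, the value of $\mathcal L$ on $\mathcal C$ is at most its value on $\mathcal C^*$, so $\mathcal C=\mathcal C^*$. The two sums in (2.20) are then identical for large $n$. Multiplying by $\sqrt n$ gives $u_\infty'N\le u'N$ for every $u\in\mathcal C^*$. Hence $u_\infty=u^*$.

The bound (2.2) covers every subset of $\Gamma_n$ that contains $\gamma_0$, and the three steps are unchanged on a coordinate subspace. This proves the last statement. $\qquad\Box$

**Remark 2.2.** Suppose that only $\beta$ is estimated in the unit-root model, and that the errors are i.i.d. with a density $f$ continuous at zero. Given $B$, the function $\mathcal L$ is a two-sided compound Poisson process with jump rate $f(0)\int_0^1|B(s)|\,ds$. The limit of $n^{3/2}(\hat\beta_n-\beta_0)$ is an endpoint of its minimizing interval. It is the right endpoint if $B(1)^2>\alpha(1-\alpha)$, and the left endpoint otherwise.

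### 2.4. Optimality and weak feedback

We now ask whether another estimator could converge faster. Suppose that $\mu=0$ and that $f_t=f$ is a fixed positive density with
$$
\int f(x)\log\frac{f(x)}{f(x-d)}\,dx\le Cd^2,\qquad d\in\mathbb R. \tag{2.21}
$$
Normal and Student densities, shifted to have $\alpha$-quantile zero, satisfy this condition. Let $\theta_t^\circ(\gamma)$ be the recursion (2.1) started at the true $\theta_1$. Define $P_\gamma$ on $\mathcal F_n$ by
$$
\frac{dP_\gamma}{dP}=\prod_{t\le n}\frac{f(Y_t-\theta_t^\circ(\gamma))}{f(\varepsilon_t)} .
$$
Under $P_\gamma$, the data follow the model with parameter $\gamma$, the same error density and the same initial state. In particular $P_{\gamma_0}=P$.

**Theorem 2.3.** *Let Assumption 1 hold with $\mu=0$ and $f_t=f$ satisfying (2.21). There is $c>0$ with the following property. For all large $n$, every coordinate vector $\mathbf e_i$ and every $\mathcal F_n$-measurable estimator $\tilde\gamma$,*
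$$
\max_{\gamma\in\{\gamma_0,\ \gamma_0+2cA_n^{-1}\mathbf e_i\}}P_\gamma\big(|\mathbf e_i'A_n(\tilde\gamma-\gamma)|\ge c\big)\ge\frac13. \tag{2.22}
$$

**Proof**: Let $\Delta=A_n^{-1}u$ with $|u|\le1$, and put $\bar d_t=\sum_{s<t}\phi^{t-1-s}\Delta'W_s$. Under $P$, we have $\|\bar d_t\|_2\le C|u|/n$ for $t\le n$. In the stationary case this is Minkowski's inequality. In the unit-root case it follows from
$$
\|\bar d_t\|_2\le C\big(n|\vartheta|+n^{3/2}|\Delta_\phi|+n^{1/2}|\beta-\beta_0|\big).
$$

Let $\bar P$ have density $\prod_{t\le n}f(\varepsilon_t-\bar d_t)/f(\varepsilon_t)$ with respect to $P$. By (2.21) and Pinsker's inequality, the total variation distance satisfies $d_{TV}(P,\bar P)\le C|u|/\sqrt n$. Let $E$ be the event that $m(\varepsilon_t,\bar d_t)=0$ for all $t\le n$. Then
$$
P(E^c)\le\bar f\sum_{t\le n}\mathbb E|\bar d_t|\le C|u| .
$$
On $E$ we have $\theta_t^\circ(\gamma)=\theta_t+\bar d_t$, so $P_\gamma$ and $\bar P$ agree there. Hence
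$$
d_{TV}(P,P_\gamma)\le d_{TV}(P,\bar P)+\bar P(E^c)\le2d_{TV}(P,\bar P)+P(E^c)\le C|u| .
$$
Take $u=2c\mathbf e_i$, with $c$ so small that this is at most $1/3$. The two events on which the scaled error is below $c$ are disjoint. The two probabilities in (2.22) therefore sum to at least $2/3$. $\qquad\Box$

The next result shows how much feedback is needed for super-consistency.

**Theorem 2.4.** *Consider the stationary case of Assumption 1 with $\mu=0$. Fix the process $(Z_t,\varepsilon_t)$ and the coefficients $\vartheta_0,\phi_0$, and let $\beta_0=\beta_n\downarrow0$. Suppose that $\mathbb E[W_0W_0']$ is nonsingular at $\beta_0=0$. Then*
$$
|\hat\gamma_n-\gamma_0|=O_P(\delta_n\log^3n),\qquad \delta_n=\min\Big\{\frac1{\sqrt n},\ \frac1{n\beta_n^2}\Big\}.
$$
*If also $f_t=f$ satisfies (2.21), then (2.22) holds with $A_n=\delta_n^{-1}I_p$.*

**Proof**: We refer to the proof of Theorem 2.1. The vector $W_t$ differs from its value at $\beta_0=0$ by $O(\beta_n)$, uniformly in $t$, so Step 1 holds with fixed constants. The bound on episode 0 uses only an upper bound for $\beta_0$. The same is true of (2.12), (2.13) and (2.14). Since $\mu=0$, Step 5 gives $Q\le C\log^3n$ without using (2.15). By (2.14),
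$$
|\hat\gamma_n-\gamma_0|\le Cn^{-1/2}\log^{3/2}n .
$$
This proves the upper bound when $\beta_n\le n^{-1/4}$. Otherwise it gives $\hat\beta_n\ge\beta_n/2$, and (2.14) yields $M\le C\beta_n^{-2}\log^3n$. By (2.13), $\sum_t|d_t|$ obeys the same bound. The first two inequalities in (2.16) complete the upper bound.

For the lower bound, let $|\Delta|=2c\delta_n$ and $d_t=\theta_t^\circ(\gamma)-\theta_t$. Then
$$
d_t=\bar d_t-\beta\sum_{s<t}\phi^{t-1-s}m_s,\qquad \|\bar d_t\|_2\le C|\Delta|,\qquad \mathbb E|m_t|\le\bar f\,\mathbb E|d_t| .
$$
Thus $\max_t\mathbb E|m_t|\le C|\Delta|+C|\beta|\max_t\mathbb E|m_t|$. Since $\beta\to0$, this gives $\mathbb E|m_t|\le C|\Delta|$. By the Cauchy–Schwarz inequality, $\mathbb Ed_t^2\le C(|\Delta|^2+\beta_n^2|\Delta|)$. By (2.21), the Kullback–Leibler divergence of $P$ from $P_\gamma$ is at most $C(c^2+c)$. Pinsker's inequality and the last step of the preceding proof give (2.22) for small $c$. $\qquad\Box$

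## 3. Application to VaR

Let $X_t$ be a return, so that $q_t^0+\theta_t(\hat\gamma_n)$ is the fitted VaR. Such forecasts are commonly assessed by the unconditional coverage (UC) test of Kupiec (1995), and by the independence (IND) and conditional coverage (CC) tests of Christoffersen (1998). Estimation can change the null distributions of these tests. In linear quantile regression with an intercept, for example, the in-sample violation count is forced to be almost exactly $n\alpha$. With violation feedback this effect disappears.

**Theorem 3.1.** *Let Assumption 1 hold with $\mu=0$.*

*(i) The UC, IND and CC likelihood-ratio statistics computed from $h_1(\hat\gamma_n),\dots,h_n(\hat\gamma_n)$ converge in law to $\chi_1^2$, $\chi_1^2$ and $\chi_2^2$, respectively.*

*(ii) Let $c_n\to\infty$ with $c_n\le\log n$. The set $\{\gamma\in\Gamma_n:L_n(\gamma)\le\inf_{\Gamma_n}L_n+c_n\}$ contains $\gamma_0$ with probability tending to one, and its image under $A_n$ has diameter $O_P(c_n)$.*

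**Proof**: The true indicators $h_t$ are i.i.d. Bernoulli$(\alpha)$, so the statistics computed from them have the stated limits. Centre the four transition counts at their null means and divide by $\sqrt n$. Whenever these normalized counts are $O_P(1)$, a Taylor expansion writes each statistic as a fixed quadratic form in them, plus $o_P(1)$. By (2.3), estimation changes the normalized counts by $O_P(n^{-1/2})$. This proves (i). In (ii), coverage follows from the first statement in (2.3), and the diameter bound follows from (2.2). $\qquad\Box$

**Remark 3.1.** In the stationary case, an interval centred at a coordinate of $\hat\gamma_n$ with width of exact order $n^{-1/2}$ has coverage tending to one, whatever its nominal level. It is wider than the estimation error by a factor of order $\sqrt n$. The set in (ii) is also conservative, but it exceeds the optimal order by at most the factor $c_n$, which may grow arbitrarily slowly.

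**Remark 3.2.** In the unit-root case, the error of the base forecast is a random walk. This case therefore concerns unbounded time series. For bounded data and bounded base forecasts, a linear gain keeps the violation count within a constant of $n\alpha$ (Tian and Yang, 2021). The violations then cannot be i.i.d., so the unit-root model cannot be correctly specified.

## 4. Conclusion

We have obtained rates, limit laws and lower bounds for pinball-loss estimation of first-order linear quantile models with violation feedback. Under correct specification and the stated density and design conditions, the stationary model is estimated at rate $n$. The unit-root compensatory model is estimated at rates $n^{3/2}$, $n^2$ and $n^{5/2}$. The few observations that fall almost exactly on their forecasts select a small cell of parameter values, and the remaining observations select one of its vertices.

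These conclusions rely on the true quantile responding to violations as the model does, exactly or, for the stationary rate, within a small tolerance. We make no claim about whether a particular return series has this property. Nonlinear recursions, joint models for VaR and expected shortfall, and the limit law when $\beta$ is of order $n^{-1/4}$ are not treated here.
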